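# SHORT PROOFS FOR COPULA-BASED FUNCTIONAL BAYES CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the main asymptotic theorem of Huang and Ruppert (2023), which states that their estimated Gaussian copula classifier for functional data is asymptotically equivalent to the Bayes classifier. The proof works with a fixed number of scores and ends with a diagonal argument. It uses no convergence rates for densities, normal scores, or precision matrices, and it removes the sparsity condition, two further assumptions, and the exceptional set. We also treat their two theorems on perfect classification. The Gaussian theorem follows from one formula, which shows that its converse needs an extra condition. The non-Gaussian theorem follows from a dimension-free bound on the Bayes error.

## 1. Introduction

Bayes classification of curves usually starts by projecting them onto finitely many basis functions. Biau, Bunea and Wegkamp (2005) obtained consistent rules by applying a finite-dimensional classifier to the projections. Delaigle and Hall (2012) showed that the error can vanish as the number of projections grows, and Berrendero, Cuevas and Torrecilla (2018) explained this by the mutual singularity of Gaussian measures. Dai, Müller and Yao (2017) built a nonparametric Bayes classifier from independent principal component scores. Huang and Ruppert (2023), henceforth HR, allowed dependent scores by joining the marginal densities with a copula. For related work on multivariate data, see Zhao and Wegkamp (2014).

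The central result of HR is their Theorem 1, which links the estimated classifier to the true one. Its proof, the only one we know, is long. It derives a uniform rate for the kernel estimates from Delaigle and Hall (2010), derives root-$n$ rates for normal scores and rank correlations, imports the high-dimensional bounds of Liu et al. (2012), and expands a quadratic form term by term. However, the theorem asserts only that *some* diverging sequence of dimensions works. For that conclusion, consistency in each fixed dimension is enough.

Our proof rests on one estimate: every estimated score is within $o_p(h)$ of the true score, where $h$ is the bandwidth. This handles the marginal densities, distribution functions, and rank correlations together. We also prove that the two joint densities almost never tie, a step that HR need but do not justify. Letting the dimension grow slowly is a standard device, used by both Dai, Müller and Yao (2017) and HR. The simplification comes from applying it once, at the very end.

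Section 2 describes the classifier. Section 3 states the main theorem and the two results on perfect classification, and Section 4 discusses their scope. All proofs are in the Supplementary Materials below. The proof of the main theorem, in Section S1, can be read on its own.

## 2. Model Setup & the Gaussian Copula Classifier

### 2.1. Methodology

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., with $X\in\mathcal L^2(\mathcal T)$ for a compact interval $\mathcal T$, and $Y\in\{0,1\}$. As in the theory of HR, both groups have probability $1/2$. We write $P_k$ and $E_k$ for probability and expectation given $Y=k$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\phi_1,\phi_2,\dots$ be the eigenvalues and eigenfunctions of the pooled covariance operator $G$. A curve $x$ has scores $x_j=\langle x,\phi_j\rangle$. In group $k$, the score $X_{\cdot j}=\langle X,\phi_j\rangle$ has distribution function $F_{jk}$, density $f_{jk}$, and standard deviation $\sigma_{jk}$. Put $u_{jk}=\Phi^{-1}\circ F_{jk}$ and $\mathbf u_k=(u_{jk}(x_j))_{j\le J}$.

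The scores are *meta-Gaussian* if, for every $J$, the vector $\mathbf u_k$ has law $N(0,\Omega_k)$ under $P_k$, with $\Omega_k$ a positive definite correlation matrix. We work in this model throughout. The first $J$ scores then have joint density

$$
f_k(x)=|\Omega_k|^{-1/2}\exp\Big\{-\tfrac12\mathbf u_k^T(\Omega_k^{-1}-I)\mathbf u_k\Big\}\prod_{j=1}^Jf_{jk}(x_j). \tag{2.1}
$$

The Bayes classifier thresholds $Q_J^*=f_1/f_0$ at one. Its error is

$$
\mathrm{err}_J=\tfrac12\int_{\mathbb R^J}\min(f_0,f_1). \tag{2.2}
$$

No rule based on the first $J$ scores does better, so $\mathrm{err}_J$ is nonincreasing in $J$. *Perfect classification* means $\mathrm{err}_J\to0$.

### 2.2. Estimation of the Copula and the Marginal Densities

Let $\hat\phi_j$ be the eigenfunctions of the pooled sample covariance operator $\hat G$. As usual, signs are matched so that $\langle\hat\phi_j,\phi_j\rangle\ge0$. From the $n_k$ estimated scores $\langle X_i,\hat\phi_j\rangle$ in group $k$, compute:

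- the empirical distribution function $\hat F_{jk}$, with denominator $n_k+1$;
- the kernel estimate $\hat f_{jk}$, with standard Gaussian kernel $K$ and bandwidth $\hat\sigma_{jk}h$, where $\hat\sigma_{jk}$ is the sample standard deviation;
- the matrix $\hat\Omega_k$ with entries $\sin(\pi\hat\tau/2)$, where $\hat\tau$ is Kendall's coefficient for the corresponding pair of scores.

The matrix $\Omega_k^{-1}$ is estimated by $\hat\Omega_k^{-1}$, or by the graphical Dantzig selector of Yuan (2010) with tuning parameter tending to zero. Substituting these estimates and $\hat x_j=\langle x,\hat\phi_j\rangle$ in (2.1) gives $\hat f_k(x)$. Finally, $\hat Q_J^*=n_1\hat f_1/(n_0\hat f_0)$. Where this is undefined, the decision may be made arbitrarily.

## 3. Theoretical Asymptotic Properties

### 3.1. Asymptotic equivalence of the estimated and true classifiers

**Assumption 1.** $E\|X\|^6<\infty$.

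**Assumption 2.** The eigenvalues $\lambda_j$ are distinct.

**Assumption 3.** $h\to0$ and $nh^3\to\infty$.

**Assumption 4.** Each $f_{jk}$ is continuous, bounded, and positive.

**Assumption 5.** Each ratio $L_j=f_{j1}(X_{\cdot j})/f_{j0}(X_{\cdot j})$ is atomless.

These follow, respectively, from Assumptions 1, 3, 4, 6, and 4 of HR. A remark in Section S1.3 covers marginal densities supported on proper intervals.

**Theorem 1.** *Under Assumptions 1–5, there is a nondecreasing sequence $J_n\to\infty$, with $J_n\le n^{1/5}$, such that*

$$
P\Big(\mathbb 1\{\log\hat Q_J^*(X)\ge0\}\ne\mathbb 1\{\log Q_J^*(X)\ge0\}\ \text{ for some }J\le J_n\Big)\to0 .
$$

Theorem 1 of HR asserts, for each $\epsilon>0$, the existence of a sequence $J\to\infty$ and an event $S$ with $P(S)\ge1-\epsilon$, such that the probability of disagreement within $S$ tends to zero. It carries the proviso $MJ\sqrt{\log J}=o(\sqrt n)$, where $M\le J$ bounds the number of nonzero entries in a row of $\Omega_k^{-1}$.

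Our statement contains theirs. Take $S$ to be the whole sample space and $J=J_n$; the proviso holds because $J_n\le n^{1/5}$. Their Assumptions 2 and 5, and their sparsity and uniform eigenvalue conditions, are not needed.

### 3.2. Perfect classification for Gaussian processes

Suppose the first $J$ scores are $N(0,R_0)$ in group 0 and $N(\vec\mu_J,R_1)$ in group 1, with $R_0$ and $R_1$ positive definite. Let $\Delta_1,\dots,\Delta_J$ be the eigenvalues of $R_0^{1/2}R_1^{-1}R_0^{1/2}$. These depend on $J$.

**Theorem 2.** *Perfect classification holds if and only if at least one of the following is unbounded in $J$:*

$$
\|R_0^{-1/2}\vec\mu_J\|^2,\qquad\sum_{j=1}^J(\Delta_j-1)^2,\qquad\max_{j\le J}\Delta_j^{-1}.
$$

This contains the sufficiency part of Theorem 2 of HR, which lists the first two quantities. Their converse is false without the third, as the example in Section S2.1 shows. Theorem 2 is a form of the classical criterion of Feldman (1958) and Hájek (1958), and we prove it with the affinity of Kakutani (1948).

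### 3.3. Perfect classification for non-Gaussian processes

Let $\omega_{1k}\ge\dots\ge\omega_{Jk}$ be the eigenvalues of $\Omega_k$. HR leave the order implicit; we use the usual decreasing one. The next assumption is part of their Assumption 8.

**Assumption 6.** Each $u_{jk}(X_{\cdot j})$ has finite variance in both groups.

**Proposition 1.** *Under Assumptions 4 and 6, for all $j\le J$,*

$$
\mathrm{err}_J\le3\min\Big(\frac{\omega_{j0}}{\omega_{j1}},\frac{\omega_{j1}}{\omega_{j0}}\Big)^{1/7}.
$$

Take indices $j_r\le J_r$. With the eigenvalues computed in dimension $J_r$, put $g_r=L_{j_r}(\omega_{j_r0}/\omega_{j_r1})^{1/2}$.

**Theorem 3.** *Under Assumptions 4 and 6, perfect classification holds if one of the following is true as $r\to\infty$:*

1. *$g_r=o_p(1)$ under $P_1$;*
2. *$1/g_r=o_p(1)$ under $P_0$;*
3. *$1/g_r=o_p(1)$ under $P_1$, and $g_r=o_p(1)$ under $P_0$.*

In Theorem 3 of HR, conditions a) and c) each imply our first condition, b) implies the second, and d) is the third. Their conditions a)–c) also require certain variance ratios $s_{jk}$ to vanish, which turns out to be unnecessary.

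Their proof deduces $s\log g\to0$ from $s\to0$ and $g\to0$, and deduces a uniform small-ball estimate from unit variance. Neither step is valid in general. Proposition 1 replaces both.

## 4. Discussion

### 4.1. Remarks

By Theorem 1, the error of the estimated classifier with $J_n$ scores tends to $\lim_J\mathrm{err}_J$. It therefore vanishes under the conditions of Theorem 2 or 3, whenever Assumptions 1–5 also hold.

Like the proofs of HR, ours concern principal component scores and Gaussian copulas. Neither argument gives an explicit growth rate for $J_n$. We bypass their uniform rate for $\hat f_{jk}$ and do not reprove it.

The proof of Proposition 1 combines the integration by parts of Stein (1981) with the theorem of Borsuk (1933). Using the latter in place of a dimension count is familiar from the theory of $n$-widths (Pinkus, 1985). We know of no earlier statement of the proposition.

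### 4.2. Future Work

It would be useful to extend Theorem 1 to $t$-copulas and to partial least squares scores. We have also made no attempt to optimize the exponent $1/7$ in Proposition 1.

---

# Supplementary Materials

## S1. Proof of Theorem 1

Besides laws of large numbers, we use three textbook facts.

- If $E\|X\|^4<\infty$ and the $\lambda_j$ are distinct, then $\|\hat\phi_j-\phi_j\|\le C_j\|\hat G-G\|=O_p(n^{-1/2})$ for each fixed $j$ (Bosq, 2000, Chapter 4).
- A Gaussian kernel estimate from $N$ i.i.d. observations is consistent at continuity points of the density, if $h\to0$ and $Nh\to\infty$ (Parzen, 1962).
- Under a Gaussian copula, a correlation equals $\sin(\pi\tau/2)$, where $\tau$ is Kendall's coefficient (Kruskal, 1958).

### S1.1. Consistency in a fixed dimension

**Lemma 1.** *For fixed $J$, $k$, and $x\in\mathcal L^2(\mathcal T)$, we have $\hat f_k(x)\to f_k(x)$ in probability.*

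*Proof.* Number the curves of group $k$ as $i=1,\dots,n_k$. Put $\xi_{ij}=\langle X_i-x,\phi_j\rangle$ and $\hat\xi_{ij}=\langle X_i-x,\hat\phi_j\rangle$. Since $\max_i\|X_i\|^6\le\sum_i\|X_i\|^6=O_p(n)$,

$$
e_n:=\max_{i\le n_k,\ j\le J}|\hat\xi_{ij}-\xi_{ij}|=O_p(n^{1/6})\,O_p(n^{-1/2})=o_p(h).
$$

In particular, $\hat\sigma_{jk}\to\sigma_{jk}$ in probability. So for each $\gamma\in(0,1/2)$, with probability tending to one,

$$
e_n\le\gamma\min(1,\sigma_{jk}h)\quad\text{and}\quad|\sigma_{jk}/\hat\sigma_{jk}-1|\le\gamma\qquad\text{for all }j\le J.
$$

On this event, replace the estimated scores and standard deviations by the true ones. We bound each resulting change by an average, whose mean we compute given the labels. Let $B=\max_{j\le J}\sup f_{jk}$.

(i) $\hat F_{jk}(\hat x_j)$ changes by at most the fraction of indices $i$ with $|\xi_{ij}|\le\gamma$. This fraction has mean at most $2B\gamma$.

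(ii) Kendall's coefficient for scores $j,j'$ changes by at most twice the fraction of pairs $i<i'$ with $|\xi_{ij}-\xi_{i'j}|\le2\gamma$ or $|\xi_{ij'}-\xi_{i'j'}|\le2\gamma$. This bound has mean at most $16B\gamma$.

(iii) $\hat f_{jk}(\hat x_j)$ changes by at most

$$
\frac1{n_k\sigma_{jk}h}\sum_iD_\gamma\Big(\frac{\xi_{ij}}{\sigma_{jk}h}\Big),\qquad D_\gamma(t)=\sup_{|a-1|\le\gamma,\ |b|\le\gamma}\big|aK\{a(t+b)\}-K(t)\big|.
$$

This bound has mean at most $B\int D_\gamma$, which tends to zero with $\gamma$ by dominated convergence.

The three bounds on the means do not depend on $n$. By Markov's inequality, letting $n\to\infty$ and then $\gamma\to0$, all three changes are $o_p(1)$. The statistics computed from the true scores are consistent. Hence, in probability,

$$
\hat F_{jk}(\hat x_j)\to F_{jk}(x_j)\in(0,1),\qquad\hat f_{jk}(\hat x_j)\to f_{jk}(x_j),\qquad\hat\Omega_k\to\Omega_k .
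$$

Since $\Omega_k$ is positive definite, $\hat\Omega_k^{-1}\to\Omega_k^{-1}$, and the lemma follows from the continuity of (2.1).

The Dantzig version has the same limit. Dropping the index $k$, its constraint $\|\hat\Omega_{-j,j}-\hat\Omega_{-j,-j}\beta\|_\infty\le o(1)$ already forces $\beta\to\Omega_{-j,-j}^{-1}\Omega_{-j,j}$. The columns built from these regression coefficients thus converge to those of $\Omega^{-1}$. Passing to the nearest symmetric matrix at most doubles the error. ∎

### S1.2. Absence of ties

**Lemma 2.** *For every $J$, the set $\{f_0=f_1\}\subset\mathbb R^J$ is Lebesgue null.*

*Proof.* Use the coordinates $z_j=u_{j0}(x_j)$. The maps $S_j=u_{j1}\circ u_{j0}^{-1}$ are $C^1$ with positive derivative. Writing $\mathcal N_\Omega$ for the $N(0,\Omega)$ density, the two densities become

$$
p_0(z)=\mathcal N_{\Omega_0}(z),\qquad p_1(z)=\mathcal N_{\Omega_1}\{S(z)\}\prod_jS_j'(z_j).
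$$

Suppose $p_0=p_1$ on a set $E$ of positive measure. We show that $E$ can be shrunk, keeping positive measure, so that $S_j$ is affine on it.

Write $t=z_j$, and let $y$ collect the other coordinates. Then

$$
\log(p_1/p_0)=\alpha(t)+\beta(y)+tA(y)-S_j(t)B(y), \tag{S1.1}
$$

where $A(y)=\sum_{l\ne j}(\Omega_0^{-1})_{jl}\,y_l$ and $B(y)=\sum_{l\ne j}(\Omega_1^{-1})_{jl}\,S_l(y_l)$.

If $A\equiv B\equiv0$, then $z_j$ is independent of $y$ in both groups, and $\alpha$ is the log ratio of its marginal densities, up to a constant. Assumption 5 and Fubini's theorem would then make $E$ null. So $A$ or $B$ is strictly monotone in some coordinate, and every level set of $(A,B)$ is null.

Let $E^t$ and $E_y$ denote the sections of $E$, and discard the points of $E$ for which $E^t$ is null. Since

$$
\iint|E_y\cap E_{y'}|\,dy\,dy'=\int|E^t|^2\,dt>0,
$$

there are $y,y'$ with $(A,B)(y)\ne(A,B)(y')$ such that $\mathcal I=E_y\cap E_{y'}$ has positive measure. Subtracting (S1.1) at $y$ and $y'$ shows that

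$$
t\{A(y)-A(y')\}-S_j(t)\{B(y)-B(y')\}
$$

is constant on $\mathcal I$. This forces $B(y)\ne B(y')$, so $S_j$ is affine on $\mathcal I$. Replace $E$ by $E\cap\{z_j\in\mathcal I\}$, which has positive measure.

After doing this for every $j$, we have $S(z)=Dz+b$ on $E$, with $D$ diagonal. Also $S_j'(z_j)=D_{jj}>0$ almost everywhere on $E$, because a subset of $\mathbb R$ has only countably many isolated points. Thus the normal densities $\mathcal N_{\Omega_0}(z)$ and $|D|\,\mathcal N_{\Omega_1}(Dz+b)$ agree on a set of positive measure. Their logarithms are polynomials, so they agree everywhere.

Comparing their marginals gives $D=I$ and $b=0$. Hence $S_1(t)=t$ and $S_1'(t)=1$ on a set of positive measure. There the two marginal densities of $z_1$ coincide, which contradicts Assumption 5. ∎

### S1.3. Proof of Theorem 1

Let $d_n(J)$ be the probability that the two classifiers with $J$ scores disagree. We have $n_1/n_0\to1$ almost surely. By Lemma 1, the probability of disagreement given $X=x$ therefore tends to zero whenever $f_0(x)\ne f_1(x)$. By Lemma 2 and dominated convergence, $d_n(J)\to0$ for each fixed $J$.

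Choose $m_1<m_2<\cdots$ with $m_J\ge J^5$ and

$$
d_n(1)+\dots+d_n(J)\le1/J\qquad\text{for all }n\ge m_J .
$$

Set $J_n=J$ for $m_J\le n<m_{J+1}$, and $J_n=1$ for $n<m_1$. The probability in the theorem is then at most $1/J_n$, which tends to zero. ∎

*Remark.* HR also mention unequal supports. Suppose each $f_{jk}$ satisfies Assumption 4 on an open interval and vanishes elsewhere. Keep $\hat F_{jk}$ within $[1/(n+1),n/(n+1)]$ so that the estimate is defined, and take $h=O(n^{-\delta})$ for some $\delta>0$, as they do.

Lemma 1 is unchanged where $f_k>0$, and Lemma 2 is unchanged where both densities are positive. At almost every point with $f_k(x)=0$, some $x_j$ is at positive distance from the support of $f_{jk}$. Then $\hat f_{jk}(\hat x_j)=O_p(h^{-1}e^{-c/h^2})$ for some $c>0$, while the other factors of $\hat f_k(x)$ grow at most polynomially in $n$. So $\hat f_k(x)\to0$, and Theorem 1 still holds.

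In Proposition 1 and Theorem 3, Assumption 6 forces the two groups to have the same intervals, and the proofs below apply as written.

## S2. Proofs of Theorems 2 & 3

### S2.1. Proof of Theorem 2

Let $\rho_J=\int\sqrt{f_0f_1}$. By (2.2) and the Cauchy–Schwarz inequality, $\rho_J^2/4\le\mathrm{err}_J\le\rho_J/2$. Since $\mathrm{err}_J$ is monotone, it tends to zero exactly when $-\log\rho_J$ is unbounded.

A linear change of variables turns the two laws into $N(0,I)$ and $N(b,\mathrm{diag}(\Delta_j^{-1}))$, with $\|b\|=\|R_0^{-1/2}\vec\mu_J\|$. Integrating one coordinate at a time,

$$
-4\log\rho_J=\sum_{j=1}^J\log\Big\{1+\frac{(\Delta_j-1)^2}{4\Delta_j}\Big\}+\sum_{j=1}^J\frac{\Delta_j}{1+\Delta_j}\,b_j^2 .
$$

If this expression is bounded, or if the three quantities in the theorem are bounded, then all the $\Delta_j$ lie in a compact subinterval of $(0,\infty)$ independent of $J$. On such an interval, the two sums are within constant factors of $\sum_j(\Delta_j-1)^2$ and $\|b\|^2$, respectively. This proves both directions. ∎

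*Example.* On $[0,1]$, let group 0 be Brownian motion, with covariance operator $G_0$. Let group 1 be Brownian motion plus an independent $N(0,1)$ constant. Both covariance operators are positive definite, their eigenfunctions differ, and $\vec\mu_J=0$.

Here $R_1=R_0+mm^T$, with $m_j=\langle1,\phi_j\rangle$. So all the $\Delta_j$ equal one, except for a single eigenvalue $1/(1+t_J)$, where

$$
t_J=m^TR_0^{-1}m=\max_{0\ne v\in\mathrm{span}(\phi_1,\dots,\phi_J)}\frac{\langle1,v\rangle^2}{\langle v,G_0v\rangle}.
$$

The $\phi_j$ form a complete basis, and the quotient equals $3/\epsilon$ at $v=\mathbb 1_{[0,\epsilon]}$. Hence $t_J\to\infty$, and classification is perfect. Yet $\sum_j(\Delta_j-1)^2\le1$ for all $J$.

### S2.2. Proof of Proposition 1

We use two classical facts.

- *Stein's identity.* If $Z\sim N(0,\Omega)$, and $H$ is bounded and $C^1$ with $E\|\nabla H(Z)\|<\infty$, then $E\{ZH(Z)\}=\Omega\,E\nabla H(Z)$.
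- *The Borsuk–Ulam theorem.* A continuous odd map from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$ has a zero.

Put $t=\mathrm{err}_J/2>0$ and $\delta^2=\omega_{j0}/t$. Write $Z=\mathbf u_1$ and $T_i=u_{i0}\circ u_{i1}^{-1}$, so that $\mathbf u_0=(T_i(Z_i))_{i\le J}$. Then

$$
T_i'(Z_i)=L_i^{-1}\exp\big[\{T_i(Z_i)^2-Z_i^2\}/2\big]\ge L_i^{-1}e^{-Z_i^2/2}. \tag{S2.1}
$$

By Tonelli's theorem and Assumption 6, $E_1T_i'(Z_i)=E_1\{Z_iT_i(Z_i)\}<\infty$.

Let $W$ be the span of the eigenvectors of $\Omega_0$ numbered $j,\dots,J$. For a unit vector $v\in W$, define

$$
H=\delta\arctan(v^T\mathbf u_0/\delta),\qquad w(v)=E_1\nabla_ZH .
$$

Explicitly,

$$
w_i(v)=v_i\,a_i(v),\qquad a_i(v)=E_1\frac{T_i'(Z_i)}{1+(v^T\mathbf u_0/\delta)^2}.
$$

The map $w$ is odd, and it is continuous by dominated convergence. We bound $w^T\Omega_1w$ in two ways.

*Upper bound.* By Stein's identity,

$$
w^T\Omega_1w=E_1\{(w^TZ)H\}\le(w^T\Omega_1w)^{1/2}\,\pi\delta/2 .
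$$

Therefore $w^T\Omega_1w\le\pi^2\omega_{j0}/(4t)$.

*Lower bound.* The measure with density $\min(f_0,f_1)$ has mass $4t$ and is bounded above by both $P_0$ and $P_1$. Chebyshev's inequality, Markov's inequality, and the normal tail bound give, respectively,

$$
P_0(|v^T\mathbf u_0|>\delta)\le t,\qquad P_0(L_i>1/t)\le t,\qquad P_1(e^{-Z_i^2/2}<t)\le t .
$$

So for each $i$, the event that none of these three occurs has $P_1$-probability at least $t$. On it, $T_i'(Z_i)\ge t^2$ by (S2.1). Hence $a_i(v)\ge t^3/2$ for every $i$, and $\|w(v)\|\ge t^3/2$.

Now $\dim W=J-j+1$. By the Borsuk–Ulam theorem, there is a unit vector $v\in W$ such that $w(v)$ is orthogonal to the last $J-j$ eigenvectors of $\Omega_1$. For this $v$, we have $w^T\Omega_1w\ge\omega_{j1}t^6/4$.

The two bounds give $t^7\le\pi^2\omega_{j0}/\omega_{j1}$. Since $\mathrm{err}_J=2t$ and $2\pi^{2/7}<3$, this is one of the required inequalities. Exchanging the groups gives the other. ∎

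### S2.3. Proof of Theorem 3

For every $j$, we have $P_1(L_j\le1/2)\le\tfrac12P_0(L_j\le1/2)\le1/2$. The first condition therefore forces $\omega_{j_r0}/\omega_{j_r1}\to0$, and Proposition 1 gives $\mathrm{err}_{J_r}\to0$. The second condition is the first with the groups exchanged. Under the third, the rule $\mathbb 1\{g_r>1\}$ has error tending to zero, so again $\mathrm{err}_{J_r}\to0$. In each case, monotonicity gives $\mathrm{err}_J\to0$. ∎
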